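# The Preview Threshold for Efficient Safety Control of Switched Affine Systems with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much preview a safety controller needs when its computation is limited. We consider switched affine systems with compact convex constraints, $d$ state and input variables, and a previewed mode signal. A controller is $\varepsilon$-complete if it keeps the system safe whenever a controller knowing the entire mode signal could do so despite additional disturbances of relative size $\varepsilon$. With unlimited computation, exactly $\lceil1/\varepsilon\rceil-1$ steps of preview are needed in the worst case. We show that $O(\varepsilon^{-1}\log(d/\varepsilon))$ steps suffice for a receding-horizon controller that has no terminal set and, for polytopic constraints, solves only linear programs of polynomial size. The logarithm of the dimension cannot be removed. For constraints given by separation oracles and fixed $\varepsilon\le1/2$, the preview at which polynomially many oracle calls become sufficient is $(1+o(1))\ln d/\ln\frac1{1-\varepsilon}$. For polytopes, asymptotically a quarter of this amount is necessary for polynomial time, assuming the planted clique conjecture.

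## I. Introduction

Vehicles and robots can often see changes in their environment before those changes affect them. Liu and Ozay [1] modeled this ability by a preview automaton and gave a fixed-point algorithm for the maximal winning set of the resulting safety game. They asked when a longer preview helps, and conjectured that the winning set converges as the preview and holding times grow.

However, winning sets are expensive to compute in high dimension, and the cost of computing them tends to grow with the preview. Later work therefore treats the choice of preview as a trade-off between safety and computation [2], [3]. This paper shows that the trade-off can run the other way: enough preview makes a provably hard safety problem easy. We also determine how much is enough.

Specifically, we consider switched affine systems with convex constraints, in which all uncertainty apart from a small noise is previewed. The benchmark is a clairvoyant controller that tolerates disturbances of relative size $\varepsilon$. Let $d$ be the number of state and input variables, and let $\Lambda=\ln\frac1{1-\varepsilon}$. The results are as follows.

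- With unlimited computation, preview $p$ matches the benchmark on every system if and only if $(p+1)\varepsilon\ge1$ (Theorem 1).
- A receding-horizon controller matches it with $p=O(\varepsilon^{-1}\log(d/\varepsilon))$, and with $p=(1+o(1))\ln d/\Lambda$ for fixed $\varepsilon$. Its work per step is polynomial and independent of the number of modes (Theorem 2 and Corollary 1).
- For fixed $\varepsilon\le1/2$ and $\eta>0$, preview $(1-\eta)\ln d/\Lambda$ forces $\exp(d^{\Omega(\eta)})$ calls to a separation oracle (Theorem 3). Under the planted clique conjecture, preview $(\frac14-\eta)\ln d/\Lambda$ rules out polynomial time even for polytopes (Theorem 4).

In the hard instances a constant input is safe, but it is hard to find. Preview is needed there only because computation is limited.

The closest work is [3]. For a time-invariant system with previewed additive disturbances, it proves that a projection of the maximal invariant set converges exponentially, with constants obtained from contractive sets of that system. Convergence of the $H_\infty$ cost is studied in [4]. Implicit invariant sets [5] scale to large time-invariant systems that admit a nilpotent feedback, and are complete in a weak sense when disturbances are present. A disturbance margin is used in [6] to make the fixed-point iteration terminate. Lookahead bounds for finite-state games are given in [7].

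In model predictive control, recursive feasibility with preview has been obtained from terminal sets [8]. Without terminal sets, it has been obtained from cost conditions near an equilibrium [9], [10] or from assumed perturbation bounds [11]. Here it follows from the margin alone, for every choice of cost.

Several of our tools are borrowed. Averaging staggered plans comes from online optimization [12], and tightening constraints along the horizon from robust and inexact predictive control [13], [14]. The simplex rounding is Lenstra's [15]. Hiding a direction from an oracle is standard in convex geometry [16], and planted clique is a standard source of gaps between information and computation [17]. To our knowledge, no such gap was known for preview.

Section II states the problem. Section III gives the controllers, Section IV gives the hard instances, and Section V concludes.

*Notation:* Sums and multiples of sets are in the Minkowski sense. The Euclidean norm is $|\cdot|$ and its unit ball is $\mathbb B$. For $z=(x,u)$ we write $\pi z=x$. For a sequence $\sigma$, the shifted sequence $(\sigma(t),\sigma(t+1),\dots)$ is $\sigma^t$.

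## II. Problem Setup

We consider systems
$$x(t+1)=f_{\sigma(t)}(x(t),u(t)),\tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $d=n+m$. The environment chooses the mode $\sigma(t)$ from a set $Q$, which may be infinite. Thus a mode may contain a previewed disturbance vector, as in [2], [3]. Each mode $q$ has an affine map $f_q$ and a nonempty compact convex *safe set* $S_q\subset\mathbb R^d$. A run is *safe* if $(x(t),u(t))\in S_{\sigma(t)}$ for all $t$.

Throughout, $X\subset\mathbb R^n$ is a compact convex set, $\Delta=X-X$, and
$$f_q(S_q)\subseteq X,\qquad \pi S_q\subseteq X+\Delta\qquad\text{for all }q\in Q.\tag{2}$$
If all safe states lie in $X$, then (2) is obtained by discarding the pairs $(x,u)$ whose successor leaves $X$. The set $\Delta$ fixes the scale on which disturbances are measured.

### A. Preview and Margin

A controller has *preview $p$* if it chooses $u(t)$ from the run so far and $\sigma(0),\dots,\sigma(t+p)$. A preview automaton [1] with preview times $p$ and holding times greater than $p$ provides exactly this information. We allow any set of admissible mode sequences. Our controllers do not need to know this set.

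**Definition 1.** The *clairvoyant winning set with margin $\varepsilon$*, denoted $W^\varepsilon(\sigma)$, is the set of $x(0)\in X$ from which a controller that knows all of $\sigma$ can enforce
$$(x(t)+w(t),u(t))\in S_{\sigma(t)},\qquad x(t+1)=f_{\sigma(t)}(x(t)+w(t),u(t))$$
for all $t$ and all disturbances $w(t)\in\varepsilon\Delta$. The controller observes $w(t)$ before choosing $u(t)$, but has no preview of it.

The set $W^0(\sigma)$ consists of all states in $X$ from which a safe run exists. We use the definition only through the following consequence:
$$x\in W^\varepsilon(\sigma),\ w\in\varepsilon\Delta\ \Longrightarrow\ \exists z\in S_{\sigma(0)}:\ \pi z=x+w,\ \ f_{\sigma(0)}(z)\in W^\varepsilon(\sigma^1).\tag{3}$$
In particular, if $W^\varepsilon(\sigma)$ is nonempty, so is every $W^\varepsilon(\sigma^t)$.

### B. Problem Statement

**Definition 2.** A controller is *$\varepsilon$-complete* if its run of (1) is safe for every admissible $\sigma$ and every $x(0)\in W^\varepsilon(\sigma)$.

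We use two models of computation, and offline work is counted in both.

- In the *polytopic model*, each $S_q$ is given by rational linear inequalities, and we count bit operations.
- In the *oracle model*, each $S_q$ lies in $R_{\rm out}\mathbb B$ and contains some ball of radius $R_{\rm in}$, with both radii known. An oracle call $(q,z)$ either confirms that $z\in S_q$ or returns a separating hyperplane. Arithmetic is exact.

**Problem 1.** Find the least preview that permits an $\varepsilon$-complete controller for every system, first with unlimited computation and then with polynomial work per step.

Planning over a long horizon does not by itself solve this problem.

**Example 1.** Let $x(t+1)=u(t)$, with $u\in X=[0,1]$ and $x\in[0,2]$. Mode 1 requires $u\le x/(1-\varepsilon)$, and mode 2 requires $x\ge1-\varepsilon$. From $x(0)=1$, the input $u\equiv1$ wins with margin $\varepsilon$. While only mode 1 is in view, the plan $u\equiv0$ is feasible over any horizon. Once this plan is applied, the state stays at $0$, and a later switch to mode 2 is unsafe. ∎

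## III. Complete Safety Control with Preview Information

We first settle the case of unlimited computation, which serves as the baseline.

**Theorem 1.** *Let $\varepsilon\in(0,1)$. Every system satisfying (2), in every dimension, has an $\varepsilon$-complete controller with preview $p$ if and only if $(p+1)\varepsilon\ge1$.*

*Proof.* For the "if" direction, put $F_0(t)=X$. Let $F_{k+1}(t)$ be the set of $x\in X$ such that for every $w\in\varepsilon\Delta$ some $z\in S_{\sigma(t)}$ satisfies $\pi z=x+w$ and $f_{\sigma(t)}(z)\in F_k(t+1)$. The set $F_k(t)$ depends only on $\sigma(t),\dots,\sigma(t+k-1)$. By (3) and induction, it contains $W^\varepsilon(\sigma^t)$, which is nonempty when $x(0)\in W^\varepsilon(\sigma)$.

The controller stores points $y_k\in F_k(t)$, $0\le k\le p$, whose mean is $x(t)$. Initially they all equal $x(0)$. At time $t$ it picks any $y_{p+1}\in F_{p+1}(t)$ and sets
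$$w=\frac{y_0-y_{p+1}}{p+1}\in\varepsilon\Delta.$$
For $1\le k\le p+1$, it picks $z_k\in S_{\sigma(t)}$ with $\pi z_k=y_k+w$ and $f_{\sigma(t)}(z_k)\in F_{k-1}(t+1)$. The mean of the $z_k$ lies in $S_{\sigma(t)}$ and has state part $x(t)$. The controller applies its input part and stores the points $f_{\sigma(t)}(z_k)$, whose mean is $x(t+1)$.

For the "only if" direction, let $X$ be the probability simplex in $\mathbb R^n$, and let $f_q(x,u)=u$. Every mode requires $x\in X+\Delta$ and $u\in X$. Mode *start* requires nothing else, mode *cruise* requires $u-x\in\varepsilon\Delta$, and mode $j\in\{1,\dots,n\}$ requires $x_j\ge1-\varepsilon$.

Consider one step of start, then $p$ steps of cruise, then mode $j$ forever. The $j$th unit vector, used as a constant input, wins with margin $\varepsilon$. A controller with preview $p$ chooses $u(0)$ without knowing $j$, and $u_j(0)\le1/n$ for some $j$. Then $x_j(p+1)\le1/n+p\varepsilon$. If $(p+1)\varepsilon<1$, this is less than $1-\varepsilon$ for large $n$. ∎

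Finding a point of $F_{p+1}(t)$ amounts to solving a game against the disturbance. The next controller uses the benchmark only in its analysis.

Let $\kappa=2(d+1)$. Call $c\in S$ a *center* of a compact convex set $S\subset\mathbb R^d$ if
$$\kappa c-z\in(\kappa-1)S\qquad\text{for all }z\in S.$$
Given a center $c$, define the *tightened sets*
$$S[a]=ac+(1-a)S,\qquad 0\le a\le1.$$
They are convex and decrease with $a$. Moreover, $(1-\alpha)S+\alpha S[a]=S[\alpha a]$ for $\alpha\in[0,1]$.

Fix a tightening step $\gamma>0$. A *plan from $x$ at time $t$* is a sequence $z_0,\dots,z_p$ such that
$$\pi z_0=x,\qquad \pi z_{k+1}=f_{\sigma(t+k)}(z_k)\ \ (k<p),\qquad z_k\in S_{\sigma(t+k)}[k\gamma]\ \ (k\le p).\tag{4}$$
The plan is *strict* if $z_k\in S_{\sigma(t+k)}[(k+\frac12)\gamma]$ for all $k$.

> **Algorithm 1** (at each time $t$)
> 1. Compute and store a center for each mode that has just come into view.
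> 2. Find any plan $z_0,\dots,z_p$ from $x(t)$.
> 3. Apply the input part of $z_0$.

Two lemmas are needed. The first says that slack in the constraints can pay for an arbitrary correction. The second converts part of the margin into slack.

**Lemma 1.** *Every nonempty compact convex $S\subset\mathbb R^d$ has a center. One can be found in polynomial time in the polytopic model, and with work polynomial in $d$ and $\ln(R_{\rm out}/R_{\rm in})$ in the oracle model. If $0\le\kappa b\le a\le1$, then*
$$S[a]+b(S-S)\subseteq S[a-\kappa b].\tag{5}$$

**Lemma 2.** *Let $\varepsilon\in(0,1)$, $a\in(0,\varepsilon/3)$ and $\bar\varepsilon=\varepsilon-3a$. Put $\overline W(\sigma)=(1-a)W^\varepsilon(\sigma)+aX$. Then $W^\varepsilon(\sigma)\subseteq\overline W(\sigma)\subseteq X$. For every $x\in\overline W(\sigma)$ and $w\in\bar\varepsilon\Delta$, some $z\in S_{\sigma(0)}[a]$ satisfies $\pi z=x+w$ and $f_{\sigma(0)}(z)\in\overline W(\sigma^1)$.*

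Both lemmas are proved in the appendix. We can now state the main positive result.

**Theorem 2.** *Let $\varepsilon\in(0,1)$, $\alpha\in(0,1]$ and $a\in(0,\varepsilon/3)$. Put*
$$\bar\varepsilon=\varepsilon-3a,\qquad\gamma=\frac{\alpha a}{p+1},\qquad b=\frac{\gamma}{2\kappa},$$
*and suppose that*
$$(1-\bar\varepsilon)^{p+1}\le\frac{\gamma}{3\kappa}.\tag{6}$$
*Then the following hold for every system satisfying (2) and every $\sigma$ with $W^\varepsilon(\sigma)\ne\emptyset$.*

*(i) At time $0$, a strict plan exists from every point of $(1-\alpha)W^0(\sigma)+\alpha W^\varepsilon(\sigma)$.*

*(ii) If $z$ is the first element of any plan at time $t$, and $\xi\in b\bar\varepsilon\Delta$, then a strict plan exists from $f_{\sigma(t)}(z)+\xi$ at time $t+1$.*

*In particular, Algorithm 1 is $\varepsilon$-complete whichever plans it selects, and it tolerates unpreviewed noise in $b\bar\varepsilon\Delta$.*

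*Proof.* For (i), take a safe run from the given point of $W^0(\sigma)$. From the given point of $W^\varepsilon(\sigma)$, Lemma 2 with $w=0$ gives a run in the sets $S_{\sigma(k)}[a]$. The combination of these runs with weights $1-\alpha$ and $\alpha$ lies in the sets $S_{\sigma(k)}[\alpha a]$. Since $\alpha a=(p+1)\gamma$, it gives a strict plan.

For (ii), we move gradually from the old plan to a run of the benchmark. The error caused by this transfer is presented to the benchmark as a disturbance.

Write $f_k$ and $S_k$ for the data of mode $\sigma(t+1+k)$. Remove the first element of the old plan and renumber the rest as $z_0,\dots,z_{p-1}$. Then $z_k\in S_k[(k+1)\gamma]$. Put $x_0=f_{\sigma(t)}(z)$ and $x_{k+1}=f_k(z_k)$. Thus $\pi z_k=x_k$, and $x_0,\dots,x_p\in X$ by (2).

*Weights.* For $-1\le k\le p$, let
$$\theta_k=\min\{1+b,\ b(1-\bar\varepsilon)^{-(k+1)}\},\qquad\mu_k=\theta_k-b\in[0,1].$$
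Then $\mu_{-1}=0$ and $0\le1-\theta_{k-1}/\theta_k\le\bar\varepsilon$. Since $b\le1/2$, we have $b/(1+b)\ge\gamma/(3\kappa)$. Hence (6) gives $\mu_p=1$.

*Two runs of the benchmark.* Choose a common initial point $y_0=\hat y_0\in\overline W(\sigma^{t+1})$. Set $\hat w_0=-\xi/b$ and $\hat w_k=0$ for $k\ge1$. Given $y_k,\hat y_k\in\overline W(\sigma^{t+1+k})$, set
$$w_k=\Big(1-\frac{\theta_{k-1}}{\theta_k}\Big)(x_k-y_k).$$
Both $w_k$ and $\hat w_k$ lie in $\bar\varepsilon\Delta$. Lemma 2 gives $v_k,\hat v_k\in S_k[a]$ with
$$\pi v_k=y_k+w_k,\qquad\pi\hat v_k=\hat y_k+\hat w_k,$$
whose successors $y_{k+1}=f_k(v_k)$ and $\hat y_{k+1}=f_k(\hat v_k)$ lie in $\overline W(\sigma^{t+2+k})$. This defines both runs for $0\le k\le p$.

*The new plan.* Put
$$z_k'=(1-\mu_k)z_k+\theta_kv_k-b\hat v_k,\qquad0\le k\le p.$$
The undefined point $z_p$ has coefficient zero. Since $\theta_kw_k=(\mu_k-\mu_{k-1})(x_k-y_k)$, we get
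$$\pi z_k'=(1-\mu_{k-1})x_k+\theta_{k-1}y_k-b\hat y_k-b\hat w_k.$$
For $k=0$ the right side is $x_0+\xi$. For $k\ge1$ it is $f_{k-1}(z'_{k-1})$, because $f_{k-1}$ is affine and the coefficients defining $z'_{k-1}$ sum to one. So the dynamics hold.

To check the constraints, write
$$z_k'=\big[(1-\mu_k)z_k+\mu_kv_k\big]+b(v_k-\hat v_k).$$
The bracket lies in $S_k[(k+1)\gamma]$, since $a\ge(k+1)\gamma$. By (5) and $\kappa b=\gamma/2$, we obtain $z_k'\in S_k[(k+\frac12)\gamma]$. This proves (ii).

Finally, $W^\varepsilon(\sigma)\subseteq W^0(\sigma)$, so (i) covers every point of $W^\varepsilon(\sigma)$. By (ii), a plan then exists at all times. Its first element lies in $S_{\sigma(t)}$, so the run is safe. ∎

**Corollary 1.** *In the setting of Theorem 2, the following hold.*

*(a) Condition (6) holds with $a=\varepsilon/6$ whenever*
$$p+1\ge\frac4\varepsilon\ln\frac{72(d+1)}{\alpha\varepsilon^2}.$$

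*(b) For fixed $\varepsilon$, $\alpha$ and $\eta>0$, there is an $a$ such that (6) holds with $p=\lceil(1+\eta)\ln d/\Lambda\rceil$ for all large $d$.*

*(c) In the polytopic model, each step takes time polynomial in the encoding length of the state, $\gamma$ and the $p+1$ modes in view. In the oracle model, for initial states as in Theorem 2(i), each step takes work polynomial in $d$, $p$ and $\ln(R_{\rm out}/(\gamma R_{\rm in}))$.*

*(d) The set $V$ of states in $X$ that have a plan at time $0$ satisfies*
$$(1-\alpha)W^0(\sigma)+\alpha W^\varepsilon(\sigma)\subseteq V\subseteq W^0(\sigma).$$

*Proof.* (a) Put $y=\varepsilon(p+1)/2$. Condition (6) follows from $ye^{-y}\le\alpha\varepsilon^2/(36\kappa)$, which holds because $ye^{-y}\le e^{-y/2}$.

(b) Choose $a$ so small that $(1+\eta)\ln\frac1{1-\bar\varepsilon}\ge(1+\eta/2)\Lambda$. The left side of (6) is then at most $d^{-1-\eta/2}$. The right side has order $1/(d\ln d)$.

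(c) Lemma 1 covers the centers. For polytopes, (4) is a linear program with $(p+1)d$ variables. In the oracle model, (5) gives $S[(k+\frac12)\gamma]+b(S-S)\subseteq S[k\gamma]$. Hence, within the affine subspace defined by the equalities in (4), a ball of radius $2bR_{\rm in}$ around a strict plan consists of plans. The ellipsoid method, stated in the appendix, finds a plan within the claimed work.

(d) The two inclusions follow from parts (i) and (ii) of Theorem 2, respectively. ∎

By (d), the set $V$ is within Hausdorff distance $\alpha\operatorname{diam}X$ of $W^0(\sigma)$. By (a), $\alpha$ can decrease exponentially with $p$. For the present class of systems, this gives a quantitative form of the convergence in preview time conjectured in [1]. Since any plan may be selected, Algorithm 1 can also optimize a cost or filter the inputs of another controller.

## IV. Case Studies in Hardness

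Both lower bounds use one construction. Let $X\subset\mathbb R^n$ be compact and convex with $0\in X$. Let $\mathcal L\subset\mathbb R^n$ be a finite set of labels, and let $N:\mathbb R^n\to\mathbb R$ be convex. Fix $\varepsilon,\delta\in(0,\frac12]$ and $\beta\in[0,\frac14]$, and put
$$\rho=\frac1{1-\varepsilon(1+\beta)}.$$
Then $\rho\le8/3$ and $\varepsilon\le\rho-1\le4\varepsilon$.

The dynamics are $x(t+1)=u(t)$, with $x(0)=0$. Every mode requires $x\in X+\Delta$ and $u\in X$, so (2) holds. The further constraints are:

| Mode | Further constraints |
|---|---|
| start | none |
| cruise | $u-x\in\varepsilon\Delta$ and $N\big((u-\rho x)/\varepsilon\big)\le\delta$ |
| test $r$, for $r\in\mathcal L$ | $N(r-4x)\le1/2$ |

The admissible sequence $\sigma_r$ consists of one step of start, $p$ steps of cruise, and then test $r$ forever. A controller with preview $p$ chooses $u(0)$ without seeing $r$.

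**Lemma 3.** *Suppose that a point $s\in X\cap\mathcal L$ and a linear function $\ell$ satisfy $\ell(s)=1$, $\ell\le1$ on $\mathcal L$, and $|\ell|\le1+\beta$ on $\Delta$. Suppose also that*
$$|N(v)-\max\{\ell(v),0\}|\le\delta\qquad\text{for all }v\in9\Delta\cup(\mathcal L+8\Delta).\tag{7}$$
*Then the constant input $s$ wins with margin $\varepsilon$ along every $\sigma_r$. Moreover, every safe run along $\sigma_s$ satisfies*
$$\ell(u(0))\ge\tfrac18\rho^{-p}-2\delta.\tag{8}$$

The proof is in the appendix. When $\rho^{-p}$ is much larger than $\delta$, the first input of a complete controller must therefore be correlated with $s$. It remains to hide $s$.

### A. Constraints Given by an Oracle

**Theorem 3.** *Let $\eta\in(0,1)$, and let $n$ be sufficiently large in terms of $\eta$. Let $\varepsilon\in(0,\frac12]$ and $p\le(1-\eta)\ln n/\Lambda$. There is a family of systems in the oracle model, with $d=2n$, $R_{\rm in}=\varepsilon/\sqrt n$, $R_{\rm out}=4\sqrt n$ and $O(n)$-bit mode labels, with the following properties.*

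*(i) In each system, a constant input wins with margin $\varepsilon$ from $x(0)=0$ along every admissible sequence.*

*(ii) Every randomized controller with preview $p$ that makes at most $\exp(n^{\eta/2}/4)$ oracle calls before its first input is unsafe with probability $1-o(1)$, for some system and some admissible sequence.*

*Proof.* Put $h=n^{1/2-\eta/4}$, which we may assume is at least $8$. Let $\mathcal L=\{\pm h/\sqrt n\}^n$. For $s\in\mathcal L$, define
$$X=\operatorname{conv}(\mathbb B\cup\{s\}),\quad\ell(v)=\frac{\langle v,s\rangle}{h^2},\quad N=\max\{\ell,0\},\quad\beta=\frac1h,\quad\delta=\frac{14}{h^2}.$$
Since $\ell(X)=[-1/h,1]$, Lemma 3 applies and gives (i).

All safe sets lie in the ball of radius $4h$ about the origin. Those of start and cruise contain the ball of radius $\varepsilon/h$ about the origin. Those of the tests contain the unit ball about $(s/2,0)$. So the stated radii are valid. The labels, dynamics and radii do not depend on $s$.

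For a call $(q,x,u)$, define the *reference answer* by the first applicable rule below. Hyperplanes are written in the variables $(x',u')$.

1. If $|x|>3$, return $\langle x,x'\rangle\le3|x|$.
2. If $|u|>1$, return $\langle u,u'\rangle\le|u|$.
3. If $q$ is cruise and $|u-x|>2\varepsilon$, return $\langle u-x,u'-x'\rangle\le2\varepsilon|u-x|$.
4. Otherwise, confirm membership.

These answers do not depend on $s$. The true oracle returns the reference answer whenever it is valid, and any valid answer otherwise.

Call a vector $v$ *generic* if $|\langle v,s\rangle|\le|v|$. For such a vector,
$$\max_{y\in X}\langle\pm v,y\rangle=|v|,\qquad|\ell(v)|\le|v|/h^2.\tag{9}$$
We claim that the reference answer is valid if $x$, $u$, $u-x$ and the test label $r$, when present, are generic. Rules 1–3 are valid by the first part of (9). Under rule 4, the constraints not involving $N$ hold because $\mathbb B\subseteq X$. The remaining cruise and test constraints hold because, respectively,
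$$\ell\Big(\frac{u-\rho x}\varepsilon\Big)=\frac{\ell(u-x)}\varepsilon-\frac{\rho-1}\varepsilon\ell(x)\le\frac{2+12}{h^2}=\delta,\qquad\ell(r-4x)\le\frac{h+12}{h^2}\le\frac12.$$

Fix the controller's random bits, and run it on the reference answers for at most $J=\exp(n^{\eta/2}/4)$ calls. Its calls and its output determine at most $4J+1$ vectors, none depending on $s$. Now draw $s$ uniformly from $\mathcal L$. By Hoeffding's inequality, each vector fails to be generic with probability at most
$$2e^{-n/(2h^2)}=2\exp(-n^{\eta/2}/2).$$
So with probability $1-o(1)$, the true computation equals the reference computation and $u(0)$ is generic.

Suppose that this happens and that the run along $\sigma_s$ is safe. Then $u(0)\in X$, so (9) gives $|u(0)|\le1$ and $\ell(u(0))\le h^{-2}$. With (8), this yields
$$\rho^p\ge h^2/232=n^{1-\eta/2}/232.$$
On the other hand, $\ln\rho\le\Lambda+\varepsilon\beta\rho\le(1+3/h)\Lambda$. Hence $\rho^p\le2n^{1-\eta}$ for large $n$, a contradiction. Averaging over $s$ and the random bits proves (ii). ∎

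For fixed $\varepsilon\le1/2$, Theorem 3 and Corollary 1(b)–(c) match. The threshold in the oracle model is therefore
$$p=(1+o(1))\,\frac{\ln d}{\ln\frac1{1-\varepsilon}}.$$

### B. Polytopic Constraints

The *planted clique conjecture* (see [17]) states that for every fixed $\eta>0$, no randomized polynomial-time algorithm distinguishes the following two inputs with error tending to zero:

- the random graph $G(n,\frac12)$;
- the same graph with a clique added on $\lceil n^{1/2-\eta}\rceil$ random vertices.

**Theorem 4.** *Assume this conjecture, and fix $\eta\in(0,\frac14)$. In each setting below, no randomized controller with preview $p\le(\frac14-\eta)\ln n/\Lambda$ both computes its first input in polynomial time and is safe with probability at least $1/2$ whenever $\sigma$ is admissible and $x(0)\in W^\varepsilon(\sigma)$.*

*(a) The margin $\varepsilon\in(0,\frac12]$ is a fixed rational. There are $n$ states, $O(n)$ inputs and three polytopic modes, one of which has a previewed vector $r\in\{0,1\}^n$ in its right-hand side.*

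*(b) The margin is $\varepsilon=1/n$. There are $2n$ states, $O(n)$ inputs and $n+3$ explicitly listed polytopic modes.*

*Proof.* (a) Let $K=\lceil n^{1/2-\eta}\rceil$. Given a graph, let $M$ be its $\pm1$ adjacency matrix, with ones on the diagonal. Let $\mathcal L$ be the set of $0/1$ vectors with $K$ ones, and put
$$X=\Big\{x\in[0,1]^n:\sum_ix_i\le K\Big\},\qquad N(v)=\frac1{K^2}\max_{y\in X}y^\top Mv,\qquad\beta=0.$$
Let $\delta_0=5\sqrt{(\ln n)/K}$, and choose a rational $\delta\in[18\delta_0,19\delta_0]$ with $O(\log n)$ bits.

By linear programming duality, $N(v)\le c$ holds exactly when there are $\lambda\ge0$ and $\nu\in\mathbb R^n_{\ge0}$ with
$$\lambda+\nu_i\ge(Mv)_i\ \ \text{for all }i,\qquad K\lambda+\sum_i\nu_i\le cK^2.$$
Membership in $X+\Delta$ and in $\varepsilon\Delta$ can be written with three and two auxiliary points of $X$, respectively. All these auxiliary variables are bounded. Treating them as inputs that do not enter the dynamics gives a system of the stated form.

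*A uniform estimate.* Let $E$ be symmetric with diagonal entries in $[0,1]$. Suppose its entries above the diagonal are independent, and each is either uniform on $\{\pm1\}$ or identically zero.

Let $y,v$ be $0/1$ vectors with at most $K$ ones. The diagonal contributes at most $K$ to $y^\top Ev$, and the squared coefficients of the independent entries sum to at most $2K^2$. By Hoeffding's inequality, the off-diagonal part exceeds $4K\sqrt{K\ln n}$ in absolute value with probability at most $2n^{-4K}$.

There are at most $(n+1)^{2K}$ such pairs, and these vectors are the vertices of $X$. Hence, with probability $1-o(1)$,
$$|y^\top Ev|\le\delta_0K^2\qquad\text{for all }y,v\in X.\tag{10}$$

*The distinguishing test.* Run the controller, within its time bound, on the first window of modes. This window does not depend on $r$. Accept if it returns $u(0)\in X$ with $N(u(0))>\delta$. Repeat $n$ times, and accept if any repetition does.

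If there is no planted clique, apply (10) to $E=M$. Then $N\le\delta_0$ on $X$, so the test rejects.

If there is a planted clique with indicator vector $s$, apply (10) to $E=M-ss^\top$. Put $\ell(v)=s^\top v/K$. Then $\ell(X)=[0,1]$, and
$$N(v)=\max_{y\in X}\big[\ell(y)\ell(v)+y^\top Ev/K^2\big].$$
For $v\in9\Delta$, the last term is at most $18\delta_0\le\delta$ in absolute value. Since $\mathcal L+8\Delta\subseteq9\Delta$, condition (7) holds.

By Lemma 3, $0\in W^\varepsilon(\sigma_s)$. So in each repetition, (8) holds with probability at least $1/2$, and then
$$N(u(0))\ge\tfrac18\rho^{-p}-3\delta\ge\tfrac18n^{-1/4+\eta}-3\delta.$$
This exceeds $\delta$ for large $n$, because $\delta=O(n^{-1/4+\eta/2}\sqrt{\ln n})$. The test therefore has error tending to zero, contradicting the conjecture.

(b) Make $r$ a second state vector, initially zero. Use $X\times2\Delta$ as the set in (2), and add the corresponding constraints to every mode. There is now a single test mode. The start, cruise and test modes reset $r$ to zero. For $1\le i\le n$, add a mode *write $i$*, which has the cruise constraints and adds the $i$th unit vector to $r$.

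An admissible sequence consists of start, $p$ cruise steps, $K$ writes with increasing indices, one test, and then start forever.

Between its last reset and the test, $r$ receives $K+1$ disturbances, each in $4\varepsilon\Delta$. For large $n$ their sum lies in $\Delta$. So $r$ stays in $X+\Delta\subseteq2\Delta$, and $\ell(r)\le2$. Under the input $s$, the perturbed state $x$ lies in $s+\varepsilon\Delta$. Thus $r-4x\in9\Delta$ and $\ell(r-4x)\le0$ at the test, and $s$ still wins with margin $\varepsilon$.

In the undisturbed run whose writes list the clique, $r=s$ at the test. Hence (8) holds with $p+K$ in place of $p$. Since $\rho^{-K}=(1-1/n)^K\ge1/2$ for large $n$, the same distinguishing test applies. ∎

In both settings, Corollary 1 gives a polynomial-time controller with preview $O(\varepsilon^{-1}\ln n)$. Under the conjecture, this order is therefore exact.

## V. Conclusions and Future Work

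For switched affine systems with convex constraints, about $1/\varepsilon$ steps of preview suffice to match a clairvoyant controller with margin $\varepsilon$. Matching it efficiently requires, in the worst case, a further factor logarithmic in the dimension. For fixed $\varepsilon\le1/2$ we determined the leading constant in the oracle model, and for polytopes we determined the order under the planted clique conjecture. The upper bounds are attained by a receding-horizon controller with linearly tightened constraints.

Two questions remain. For polytopes, the leading constant is only located between $1/4$ and $1$. In addition, the unpreviewed noise that Algorithm 1 is proved to tolerate is polynomially smaller than the margin. Large unpreviewed disturbances, such as those in the lane-keeping study of [1], are not covered.

## Appendix

We use the ellipsoid method in the following form [18]. Suppose a closed convex set in dimension $D$ has a separation oracle and lies in a known ball of radius $R$. Given $v>0$, the method finds a point of the set or certifies that its volume is less than $v$. The number of calls and arithmetic operations is polynomial in $D$ and $\ln(R^D/v)$.

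*Proof of Lemma 1.* Let $c$ be a center and let $z,z',z''\in S$. Then
$$ac+(1-a)z+b(z'-z'')=(a-\kappa b)c+(1-a)z+bz'+b(\kappa c-z'').$$
By convexity, the last three terms sum to a point of $(1-a+\kappa b)S$. This proves (5).

Let $v_0,\dots,v_j\in S$ be an affine basis of the affine hull of $S$, with barycentric coordinates $\lambda_i$. Suppose that every $\lambda_i\le2$ on $S$. Then the mean $c$ of the $v_i$ is a center, since
$$\kappa c-z=\sum_i\Big(\frac\kappa{j+1}-\lambda_i(z)\Big)v_i$$
has nonnegative coefficients with sum $\kappa-1$. Replacing $v_i$ by $z$ multiplies the volume of the simplex by $|\lambda_i(z)|$. Hence a simplex of maximal volume in $S$ has the required property, and a center exists.

If $S=\{z:Hz\le g\}$, then $c$ is a center exactly when
$$\kappa(g_i-H_ic)\ge\max_{z\in S}(g_i-H_iz)\qquad\text{for every row }i.$$
Such a point is found by linear programming.

In the oracle model, let $T$ be a regular simplex inscribed in $(R_{\rm in}/2)\mathbb B$. The set $\{z:z+T\subseteq S\}$ contains a ball of radius $R_{\rm in}/2$ and can be separated with $d+1$ calls. The ellipsoid method therefore finds a translate of $T$ inside $S$.

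Given a simplex in $S$ of volume $v$, run the method on each set $S\cap\{\lambda_i\ge3/2\}$ with volume bound $4^{-d}v$. If a point is found, substitute it for $v_i$ and repeat. Each substitution multiplies the volume by at least $3/2$, so there are $O(d\ln(dR_{\rm out}/R_{\rm in}))$ substitutions.

Suppose that $\lambda_i(z)>2$ for some $z\in S$. The simplex with $z$ in place of $v_i$ has volume greater than $2v$. Its part with $\lambda_i\ge3/2$ is a homothetic copy with ratio greater than $1/4$, so the search must find a point. Thus every $\lambda_i\le2$ on $S$ when the procedure stops. ∎

*Proof of Lemma 2.* The inclusions follow from $W^\varepsilon(\sigma)\subseteq X$ and the convexity of $X$.

Write $x=(1-a)x'+ay$, with $x'\in W^\varepsilon(\sigma)$ and $y\in X$. Let $c$ be the center of $S_{\sigma(0)}$. By (2), $y-\pi c\in2\Delta$. Therefore
$$w'=\frac{w+a(y-\pi c)}{1-a}\in\frac{\varepsilon-a}{1-a}\Delta\subseteq\varepsilon\Delta.$$
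By (3), some $z'\in S_{\sigma(0)}$ has $\pi z'=x'+w'$ and $f_{\sigma(0)}(z')\in W^\varepsilon(\sigma^1)$. The point $z=(1-a)z'+ac$ lies in $S_{\sigma(0)}[a]$ and satisfies $\pi z=x+w$. Since $f_{\sigma(0)}(c)\in X$, its successor lies in $\overline W(\sigma^1)$. ∎

*Proof of Lemma 3.* Since $0\in X$, every safe state lies in $2\Delta$. If also $u-x\in\varepsilon\Delta$, then
$$\frac{u-\rho x}\varepsilon=\frac{u-x}\varepsilon-\frac{\rho-1}\varepsilon x\in9\Delta.$$
Likewise, $r-4x\in\mathcal L+8\Delta$. So (7) applies to every argument of $N$ below.

Use the input $u\equiv s$. The start constraints hold for every disturbance in $\varepsilon\Delta$. At later times the perturbed state is $x=s+w$ with $w\in\varepsilon\Delta$. Hence $u-x\in\varepsilon\Delta$ and $\ell(x)\ge1/\rho\ge3/8$. It follows that $\ell(u-\rho x)\le0$ and $\ell(r-4x)\le0$. By (7), both values of $N$ are at most $\delta\le1/2$, so all constraints hold.

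Now consider a safe run along $\sigma_s$. In each cruise step, (7) gives
$$\ell(x(t+1))\le\rho\,\ell(x(t))+2\varepsilon\delta.$$
Since $\rho-1\ge\varepsilon$, this implies
$$\ell(x(t+1))+2\delta\le\rho\big(\ell(x(t))+2\delta\big),\qquad1\le t\le p.$$
At time $p+1$, the test constraint and (7) give $1-4\ell(x(p+1))\le\frac12+\delta$. Hence $\ell(x(p+1))+2\delta\ge\frac18$. Since $x(1)=u(0)$, inequality (8) follows. ∎
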